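# Sharp lower bounds for the asymptotic variance deficit of variational Bayesian approximations in Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

For a correctly specified mixture of $m$ distinct Gaussian densities on $\mathbb R^d$, with unknown weights, means and covariances, the limiting variational Bayes covariance matrix $\Psi$ and the Fisher information matrix $I$ are known to satisfy $I^{-1}\ge\Psi$. We prove that
$$I^{-1}\ \ge\ \Psi+c\,\frac{\omega^5}{(1-\omega)^2}\,\Psi_\perp ,$$
where $c>0$ is an absolute constant, $\omega$ is the smallest overlap between two components, and $\Psi_\perp$ is the part of $\Psi$ not explained by the first two moments of the mixture. For every $\omega$ the coefficient is best possible up to the value of $c$. When $m$, $d$ and the weights are fixed, the optimal exponent of $\omega$ as $\omega\to0$ is 1 for $d=1$. For $d\ge2$ it is 3 with two or three components and 5 with four or more. We also approximate the whole matrix $\Psi^{-1}-I$ explicitly, up to logarithmic factors and a factor of order $m$.

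## 1 INTRODUCTION

The posterior distribution for a mixture model involves a sum over all allocations of the observations to the components, and is seldom available exactly. The variational Bayesian method replaces it by a distribution under which parameters and allocations are independent. The computation is then fast, but the uncertainty in the allocations no longer contributes to the spread of the parameters.

Wang and Titterington (2005) made this precise for Gaussian mixtures. Their Theorem 2 states that $I^{-1}\ge\Psi$, where $I$ is the Fisher information matrix and $\Psi$ is the limiting variational covariance matrix. Normal approximations for variational posteriors in general regular models were later given by Wang and Blei (2019), Han and Yang (2019) and Zhang and Yang (2024). In that theory $\Psi^{-1}$ is the complete-data information, so the inequality is an instance of the missing information principle (Louis (1982)). Recently Pham et al. (2026) obtained the same ordering, with the resulting coverage formula, for the active parameters of overfitted mixtures under sparse priors. They also showed that the interval for the overall mean is calibrated in an overfitted two-component Gaussian location model.

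These results give the sign of $I^{-1}-\Psi$ but not its size. The closest quantitative work bounds the discrepancy from above. Ma et al. (2000) bounded the convergence rate of the EM algorithm, which is the largest fraction of missing information, by a power of the overlap. Cortés Oyarce and Petrache (2026) showed that $I$ approaches the complete-data information exponentially fast as the means separate, provided the weights and covariances stay in compact sets. To show that interval estimates are too narrow by a definite amount, one needs a lower bound that holds in all directions at once. We are not aware of an earlier bound of this kind.

In this paper we find the optimal such bound in terms of the smallest pairwise overlap $\omega$, for correctly specified Gaussian mixtures with distinct components. The deficit $I^{-1}-\Psi$ vanishes exactly on the gradients of the first two moments of the mixture. In every direction $\Psi$-orthogonal to these, the relative deficit is at least $c\omega^5/(1-\omega)^2$, uniformly in the dimension, the number of components and the weights (Theorem 1). For an individual mixture we give explicit upper and lower bounds for $\Psi^{-1}-I$ (Theorem 2). For fixed weights we determine the optimal exponent of $\omega$ for every $m$ and $d$ (Theorems 3 and 4).

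## 2 THE MIXTURE MODEL AND THE VARIATIONAL COVARIANCE MATRIX

The observations are independent with density
$$p=\sum_{s=1}^m\pi_sp_s ,\qquad m\ge2,$$
where $\pi_s>0$ and the $p_s$ are distinct Gaussian densities on $\mathbb R^d$ with means $\mu_s$ and precision matrices $\Gamma_s$. The vector $\Theta$ lists $\pi_1,\dots,\pi_{m-1}$, the means, and the entries of the precision matrices on and above the diagonal. Its length is $mN-1$, where $N=(d+1)(d+2)/2$. Everything is evaluated at the true parameter. Matrix inequalities refer to the nonnegative definite order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

With conjugate priors, Wang and Titterington (2005, Section 3) show that $n$ times the covariance matrix of the locally convergent variational posterior tends to a block diagonal matrix $\Psi$. Write a perturbation of $(\pi_s,\mu_s,\Gamma_s)_{s\le m}$ as $\xi=(u_s,v_s,W_s)_{s\le m}$, with $\sum_su_s=0$ and $W_s$ symmetric. Then
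$$\xi'\Psi^{-1}\xi=\sum_{s=1}^m\Big\{\frac{u_s^2}{\pi_s}+\pi_sv_s'\Gamma_sv_s+\frac{\pi_s}{2}\operatorname{tr}\big[(\Gamma_s^{-1}W_s)^2\big]\Big\}.\tag{1}$$
Our theorems use nothing about the variational algorithm beyond (1).

Let $\psi(\Theta)$ be a smooth function with gradient $a\ne0$. If $\hat\Theta$ is asymptotically equivalent to the consistent maximum likelihood estimator, the interval $\psi(\hat\Theta)\pm z(a'\Psi a/n)^{1/2}$ has limiting coverage
$$2\Phi\big(z/\sqrt{R(a)}\big)-1,\qquad R(a)=\frac{a'I^{-1}a}{a'\Psi a},$$
where $\Phi$ is the standard normal distribution function. Lower bounds for $R(a)$ are therefore upper bounds for coverage.

Let $G$ be the matrix whose $N-1$ columns are the gradients, with respect to $\Theta$, of the mixture moments $\mathbb Ey_j$ and $\mathbb Ey_jy_k$, $j\le k$. We shall see that it has full column rank. Put
$$\Psi_\perp=\Psi-\Psi G(G'\Psi G)^{-1}G'\Psi ,$$
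and let $\gamma$ be the largest number such that
$$I^{-1}\ge\Psi+\gamma\,\Psi_\perp .\tag{2}$$
The theorem of Wang and Titterington says that $\gamma\ge0$. We shall bound $\gamma$ in terms of the overlap
$$\omega=\min_{s\ne t}\int\min(p_s,p_t)\ \in(0,1).$$
Thus $1-\omega$ is the largest total variation distance between two components.

## 3 THE COVARIANCE DEFICIT AND ASSOCIATED QUADRATIC FORMS

Let $\mathcal Q$ be the $N$-dimensional space of polynomials of degree at most two on $\mathbb R^d$. For a density $g$, write $\mathbb E_g$ and $\|\cdot\|_g$ for the expectation and the $L^2$ norm, abbreviated to $\mathbb E_s$ and $\|\cdot\|_s$ when $g=p_s$. Give $\mathcal Q^m$ the inner product with norm $\|f\|^2=\sum_s\pi_s\|f_s\|_s^2$, and let
$$\mathcal C=\{(q,\dots,q):q\in\mathcal Q\}.$$

For $f\in\mathcal Q^m$ put
$$r_s=\frac{\pi_sp_s}{p},\qquad h_f=\sum_sr_sf_s,\qquad J(f)=\int h_f^2\,p,\qquad\varepsilon_s=\|f_s-h_f\|_s^2 .$$
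Expanding the squares gives
$$M(f):=\|f\|^2-J(f)=\sum_s\pi_s\varepsilon_s=\sum_{s<t}\int r_sr_t(f_s-f_t)^2p .\tag{3}$$
Also, $M(f)$ is the minimum of $\sum_s\pi_s\|f_s-h\|_s^2$ over all functions $h$. Since $r_sr_tp\le\min(\pi_sp_s,\pi_tp_t)$,
$$M(f)\le\sum_{s<t}\int\min(\pi_sp_s,\pi_tp_t)(f_s-f_t)^2 .\tag{4}$$
Inserting $h_f$ between $f_s$ and $f_t$ gives, for any $\alpha_s,\alpha_t>0$,
$$\int\min(\alpha_sp_s,\alpha_tp_t)(f_s-f_t)^2\le2\alpha_s\varepsilon_s+2\alpha_t\varepsilon_t .\tag{5}$$

**Lemma 1.** *The matrix $I$ is positive definite. The null space of $I^{-1}-\Psi$ is the column space of $G$, and the rank of $I^{-1}-\Psi$ is $(m-1)N$. Moreover*
$$\gamma=\frac{\rho}{1-\rho},\qquad\text{where}\quad\rho=\min_{f\notin\mathcal C}\frac{M(f)}{\operatorname{dist}(f,\mathcal C)^2}=1-\max_{0\ne f\perp\mathcal C}\frac{J(f)}{\|f\|^2}.$$

*Proof.* The derivative of $\log(\pi_sp_s)$ in the direction $\xi$ is
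$$f^\xi_s(y)=\frac{u_s}{\pi_s}+v_s'\Gamma_s(y-\mu_s)+\frac12\big\{\operatorname{tr}(\Gamma_s^{-1}W_s)-(y-\mu_s)'W_s(y-\mu_s)\big\}.$$
The three terms are orthogonal under $p_s$, and (1) gives $\|f^\xi\|^2=\xi'\Psi^{-1}\xi$. By a dimension count, $\xi\mapsto f^\xi$ is a bijection onto the orthogonal complement of $(1,\dots,1)$. The derivative of $\log p$ is $h_{f^\xi}$, so $J(f^\xi)=\xi'I\xi$.

Suppose that $J(f)=0$, so that $\sum_s\pi_sp_sf_s\equiv0$. For generic $x\in\mathbb R^d$, the pairs $(x'\Gamma_sx,x'\Gamma_s\mu_s)$ are distinct and no nonzero $f_s$ vanishes at $x$. If $f\neq0$, one term of the sum then dominates all the others far out along the ray through $x$. This is impossible, so $f=0$.

Let $\mathcal J$ be the self-adjoint operator on $\mathcal Q^m$ that represents $J$. By the previous paragraph and (3), its eigenvalues lie in $(0,1]$, and the eigenspace for the eigenvalue 1 is $\mathcal C$. The largest remaining eigenvalue is $1-\rho$, under either formula for $\rho$.

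For a vector $a$, put $f=f^{\Psi a}$. Then $\langle f,f^\xi\rangle=a'\xi$ for every $\xi$, and
$$a'\Psi a=\|f\|^2,\qquad a'I^{-1}a=\langle f,\mathcal J^{-1}f\rangle .$$
For $q\in\mathcal Q$, the derivative of $\int qp$ in the direction $\xi$ is $\langle(q,\dots,q),f^\xi\rangle$. Hence the columns of $G$ correspond to the centred monomials, which form a basis of $\mathcal C\cap(1,\dots,1)^\perp$. It follows that
$$a'\Psi_\perp a=\min_b\,(a-Gb)'\Psi(a-Gb)=\operatorname{dist}(f,\mathcal C)^2 .$$
All the assertions now follow by diagonalising $\mathcal J$. $\square$

**Remark 1.** The null space reflects the classical fact that a normal mixture fitted by maximum likelihood reproduces the first two sample moments (Behboodian (1970)). The nonsingularity of $I$ is also known (Ho and Nguyen (2016)).

The next lemma collects known facts, whose constants do not depend on $d$.

**Lemma 2.** *Let $g$ be a Gaussian density and $q\in\mathcal Q$.*

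*(a) For $k\ge2$, $(\mathbb E_g|q|^k)^{1/k}\le(k-1)\|q\|_g$. Also $\|q\|_g\le C\,\mathbb E_g|q|$, and each of the events $\{|q|\ge\|q\|_g/2\}$, $\{q\ge\mathbb E_gq\}$ and $\{q\le\mathbb E_gq\}$ has probability at least an absolute constant $c_0>0$.*

*(b) If $0\le\phi\le1$, then $\mathbb E_g(\phi q^2)\ge c\,(\mathbb E_g\phi)^5\|q\|_g^2$.*

*(c) If $g$ is standard and $Z$ is bounded and locally Lipschitz, then $\mathbb E_g|Z-\mathbb E_gZ|\le C\,\mathbb E_g|\nabla Z|$.*

The first statement in (a) is hypercontractivity (Janson (1997, Chapter 5)), and the others follow from it by the Hölder and Paley–Zygmund inequalities. Part (c) is in Pisier (1986). For (b), Carbery and Wright (2001) prove that $\mathbb P_g(|q|\le\eta\|q\|_g)\le C\sqrt\eta$ for $q\ne0$ and $\eta>0$. Hence
$$\mathbb E_g(\phi q^2)\ge\eta^2\|q\|_g^2(\mathbb E_g\phi-C\sqrt\eta),$$
and we take $\sqrt\eta=\mathbb E_g\phi/(2C)$. Daskalakis et al. (2018) use the Carbery–Wright inequality in a similar way for truncated Gaussian likelihoods.

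To evaluate the integrals in (4) and (5) we use the exponential tilting of Chernoff (1952).

**Lemma 3.** *Let $\nu_1,\nu_2$ be Gaussian densities multiplied by constants in $(0,1]$. Let $\kappa$ be the minimum of $\int\nu_1^\theta\nu_2^{1-\theta}$ over $\theta\in[0,1]$, and let $g=\nu_1^\theta\nu_2^{1-\theta}/\kappa$ at a minimiser. Then, for all $q\in\mathcal Q$,*
$$\frac{c\,\kappa}{\log^{10}(e/\kappa)}\|q\|_g^2\le\int\min(\nu_1,\nu_2)\,q^2\le\kappa\|q\|_g^2 .$$

*Proof.* The density $g$ is Gaussian, $\kappa\le1$, and $L=\log(\nu_1/\nu_2)$ belongs to $\mathcal Q$. We have
$$\min(\nu_1,\nu_2)=\kappa g\phi,\qquad\phi=\min\big(e^{(1-\theta)L},e^{-\theta L}\big)\le1 .$$
This gives the upper bound. By Lemma 2(b), it remains to show that $\mathbb E_g\phi\ge c\log^{-2}(e/\kappa)$.

By symmetry we may assume that $\theta\le1/2$. The derivative of the minimised integral at $\theta$ is $\kappa\,\mathbb E_gL$. If $\theta=0$, then $\mathbb E_gL\ge0$ and $\phi=1$ on $\{L\ge0\}$, so $\mathbb E_g\phi\ge c_0$.

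If $\theta>0$, then $\mathbb E_gL=0$. By Jensen's inequality,
$$\exp(\mathbb E_gL_+/2)\le1+\mathbb E_ge^{(1-\theta)L}\le2/\kappa .$$
Since $\mathbb E_g|L|=2\mathbb E_gL_+$, Lemma 2(a) gives $\|L\|_g\le C\log(e/\kappa)$.

Let $P=\mathbb P_g(0\le L\le1)$, so that $\mathbb E_g\phi\ge P/e$. We may assume that $P<c_0/2$. Then $Z=\min(L_+,1)$ takes each of the values 0 and 1 with probability at least $c_0/2$. In coordinates that make $g$ standard, $\mathbb E_g|\nabla L|^2\le2\|L\|_g^2$. Lemma 2(c) and the Cauchy–Schwarz inequality now give
$$c_0/2\le\mathbb E_g|Z-\mathbb E_gZ|\le CP^{1/2}\|L\|_g .$$
Hence $P\ge c\log^{-2}(e/\kappa)$. $\square$

## 4 QUANTITATIVE COMPARISON OF THE TWO COVARIANCE MATRICES

Our main result requires no assumption beyond those of Section 2.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every mixture of $m\ge2$ distinct Gaussian densities with positive weights, in every dimension,*
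$$I^{-1}\ \ge\ \Psi+c\,\frac{\omega^5}{(1-\omega)^2}\,\Psi_\perp .$$

*Proof.* By Lemma 1, it suffices to show that $\rho\ge c\omega^5$ and $1-\rho\le C(1-\omega)^2$.

Let $f\in\mathcal Q^m$. By (3), some $t$ has $\varepsilon_t\le M(f)$. Apply Lemma 2(b) with $g=p_s$ and $\phi=\min(1,p_t/p_s)$, and then (5) with $\alpha_s=\alpha_t=1$. For every $s$ this gives
$$c\,\omega^5\|f_s-f_t\|_s^2\le\int\min(p_s,p_t)(f_s-f_t)^2\le2\varepsilon_s+2\varepsilon_t .$$
Multiplying by $\pi_s$ and summing, we obtain
$$c\,\omega^5\|f-(f_t,\dots,f_t)\|^2\le4M(f).$$
Thus $\rho\ge c\omega^5$.

For the second bound put $\delta=1-\omega$. Since $1-\rho\le1$, we may assume that $\delta$ is below a small absolute constant. For any $s$ and $t$, the polynomial $L=\log(p_t/p_s)$ satisfies, by Lemma 2(a),
$$2\delta\ge\mathbb E_s|e^L-1|\ge c_0\big(1-e^{-\|L\|_s/2}\big).$$
Hence $\|L\|_s\le C\delta$. By hypercontractivity,
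$$\|e^L+e^{-L}-2\|_s\le2\sum_{k\ge1}\frac{(4k\|L\|_s)^{2k}}{(2k)!}\le2\sum_{k\ge1}(2e\|L\|_s)^{2k}\le C\delta^2 .$$
The Cauchy–Schwarz inequality and Lemma 2(a) with $k=4$ then give
$$\int\frac{(p_s-p_t)^2}{p_t}f_s^2=\mathbb E_s\big[(e^L+e^{-L}-2)f_s^2\big]\le C\delta^2\|f_s\|_s^2 .\tag{6}$$

Now let $f\perp\mathcal C$. Then $h_f$ is orthogonal in $L^2(p)$ to $\mathcal Q$, and in particular to $\bar f=\sum_s\pi_sf_s$. Moreover $h_f-\bar f=\sum_s\pi_s(p_s/p-1)f_s$. Using Jensen's inequality, and then the convexity of $x\mapsto(p_s-x)^2/x$, we find
$$J(f)\le\int(h_f-\bar f)^2p\le\sum_s\pi_s\int\frac{(p_s-p)^2}{p}f_s^2\le\sum_{s,t}\pi_s\pi_t\int\frac{(p_s-p_t)^2}{p_t}f_s^2 .$$
By (6), the last expression is at most $C\delta^2\|f\|^2$. $\square$

**Remark 2.** For the parameters of one component, only that component's overlap with the rest is needed. If $\psi$ depends only on $(\mu_s,\Gamma_s)$, then $f=f^{\Psi a}$ has $f_t=0$ for $t\ne s$, and $M(f)=\pi_s\mathbb E_s[(1-r_s)f_s^2]$. Since $\mathcal J^{-1}\ge2\,\mathrm{Id}-\mathcal J$, Lemma 2(b) gives
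$$R(a)\ge1+c\,\{\mathbb E_s(1-r_s)\}^5 .$$

The next theorem treats each pair of components separately, so it remains informative when some pairs are far apart. For $s<t$, let $\kappa_{st}$ and $g_{st}$ be given by Lemma 3 for $\pi_sp_s$ and $\pi_tp_t$. Define a matrix $\Delta_{st}$ by
$$\xi'\Delta_{st}\xi=\kappa_{st}\,\|f^\xi_s-f^\xi_t\|^2_{g_{st}} .$$
Computing it requires only a one-dimensional convex minimisation and Gaussian moments of order at most four.

**Theorem 2.** *For every mixture as in Theorem 1,*
$$\frac cm\sum_{s<t}\frac{\Delta_{st}}{\log^{10}(e/\kappa_{st})}\ \le\ \Psi^{-1}-I\ \le\ \sum_{s<t}\Delta_{st}.$$
*Denote the outer matrices by $\Delta_-$ and $\Delta_+$. Then $I^{-1}-\Psi\ge\Psi\Delta_-\Psi$. If $\Delta_+\le\Psi^{-1}/2$, then also $I^{-1}-\Psi\le2\Psi\Delta_+\Psi$.*

*Proof.* We have $\xi'(\Psi^{-1}-I)\xi=M(f^\xi)$. By (5) with $\alpha_s=\pi_s$, the right side of (4) is at most $2(m-1)M(f)$. Applying Lemma 3 to each of its terms gives the displayed bounds.

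The eigenvalues $x$ of $\Psi^{1/2}(\Psi^{-1}-I)\Psi^{1/2}$ lie in $[0,1)$. They satisfy $(1-x)^{-1}-1\ge x$, and $(1-x)^{-1}-1\le2x$ when $x\le1/2$. This gives the last two assertions. $\square$

We now show that the exponent 5 in Theorem 1 can sometimes be lowered when the weights are bounded below. Write $\ell=\log(e/\omega)$. As in Calvo and Oller (1990), we represent a Gaussian density $g$ by the matrix $V_g=\mathbb E_g(\tilde y\tilde y')$, where $\tilde y=(1,y')'$. Put
$$V_s=V_{p_s},\qquad V_{st}=(V_s^{-1}+V_t^{-1})^{-1},\qquad|A|_V=\|V^{1/2}AV^{1/2}\|_F ,$$
where $A$ is symmetric of order $d+1$ and $\|\cdot\|_F$ is the Frobenius norm. The norm $|\cdot|_V$ increases with $V$, and $|\operatorname{tr}(XA)|\le|X|_{V^{-1}}|A|_V$.

**Lemma 4.** *Let $p_1,p_2,p_3$ be Gaussian densities, not necessarily distinct, whose pairwise overlaps are at least $\omega$.*

*(a) There is a linear bijection $A\mapsto q_A$ from the symmetric matrices of order $d+1$ onto $\mathcal Q$ such that, for all $s\ne t$,*
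$$\|q_A\|_s^2\le C\ell\,|A|_{V_s}^2,\qquad\int\min(p_s,p_t)\,q_A^2\ge c\,\omega\,\ell^{-11}|A|^2_{V_{st}} .$$

*(b) The two largest eigenvalues $\lambda_1^2\ge\lambda_2^2$ of $V_t^{-1}V_s$ satisfy $\max(\lambda_1,\lambda_1\lambda_2)\le C\ell^2/\omega$. If $\Gamma_t\le\beta\Gamma_s$ with $\beta\ge1$, then $\lambda_1^2\le C\beta\ell$.*

*Proof.* Put
$$H_{st}=(\Gamma_s+\Gamma_t)^{-1/2}(\Gamma_s-\Gamma_t)(\Gamma_s+\Gamma_t)^{-1/2},\qquad d_{st}^2=(\mu_s-\mu_t)'(\Gamma_s^{-1}+\Gamma_t^{-1})^{-1}(\mu_s-\mu_t).$$
Gaussian integration gives
$$\omega\le\int\sqrt{p_sp_t}=\det(\mathrm{Id}-H_{st}^2)^{1/4}e^{-d_{st}^2/4},$$
and therefore
$$\|H_{st}\|_F^2+d_{st}^2\le4\ell .\tag{7}$$

(a) Let $\bar\Gamma=(\Gamma_1+\Gamma_2+\Gamma_3)/3$, let $A_{yy}$ be the lower right $d\times d$ block of $A$, and define
$$q_A(y)=\tilde y'A\tilde y-\operatorname{tr}(\bar\Gamma^{-1}A_{yy}).$$
This is a linear bijection. Subtracting the trace is what keeps the bounds free of $d$.

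Let $g$ be a Gaussian density with any mean $\mu_g$, whose precision $\Gamma_g$ is a convex combination of $\Gamma_1,\Gamma_2,\Gamma_3$. Substitute $y=\mu_g+\Gamma_g^{-1/2}z$ and write $\tilde y'A\tilde y=a_0+2b'z+z'Bz$. With $U=\mathrm{Id}-\Gamma_g^{1/2}\bar\Gamma^{-1}\Gamma_g^{1/2}$, we have
$$|A|_{V_g}^2=a_0^2+2|b|^2+\|B\|_F^2,\qquad\|q_A\|_g^2=\{a_0+\operatorname{tr}(UB)\}^2+4|b|^2+2\|B\|_F^2 .$$
The matrix $U$ has the same eigenvalues as $\bar\Gamma^{-1/2}(\bar\Gamma-\Gamma_g)\bar\Gamma^{-1/2}$. Now $\bar\Gamma-\Gamma_g$ is a convex combination of differences $\Gamma_s-\Gamma_t$, and $\bar\Gamma\ge(\Gamma_s+\Gamma_t)/3$ for $s\neq t$. So (7) gives $\|U\|_F\le3\max_{s,t}\|H_{st}\|_F\le6\sqrt\ell$, and hence
$$c\,\ell^{-1}|A|_{V_g}^2\le\|q_A\|_g^2\le C\ell\,|A|_{V_g}^2 .\tag{8}$$
Taking $g=p_s$ proves the first inequality in (a).

For the second, take $g$, $\theta$ and $\kappa$ from Lemma 3 applied to $p_s$ and $p_t$. Then $\kappa\ge\omega$ and $\Gamma_g=\theta\Gamma_s+(1-\theta)\Gamma_t$. The quadratic form of $V_g^{-1}$ at $(x_0,x)\in\mathbb R\times\mathbb R^d$ is
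$$x_0^2+(x-x_0\mu_g)'\Gamma_g(x-x_0\mu_g),$$
and likewise for $V_s^{-1}$ and $V_t^{-1}$. Completing the square shows that $V_g^{-1}\le\theta V_s^{-1}+(1-\theta)V_t^{-1}$, so $V_g\ge V_{st}$. The second inequality follows from Lemma 3 and (8).

(b) The eigenvalues are unchanged by affine changes of variable. We may therefore assume that $p_t$ is standard, and that $p_s$ has mean $\mu$ and independent coordinates with standard deviations $\tau_1\ge\dots\ge\tau_d$. Put $\bar\tau_j=\max(1,\tau_j)$, with $\bar\tau_2=1$ if $d=1$, and put $\zeta=\operatorname{diag}(\bar\tau_j)^{-1}\mu$. By (7), $|\zeta|^2\le8\ell$. We have $V_t=\mathrm{Id}$ and $V_s=TT'$, where
$$T=\begin{pmatrix}1&0\\0&\operatorname{diag}(\bar\tau_j)\end{pmatrix}\begin{pmatrix}1&0\\\zeta&\operatorname{diag}(\tau_j/\bar\tau_j)\end{pmatrix}.$$
The second factor has operator norm at most $1+|\zeta|$. Thus $\lambda_j\le C\sqrt\ell\,\bar\tau_j$ for $j=1,2$. If $\Gamma_t\le\beta\Gamma_s$, then $\bar\tau_1^2\le\beta$, which gives the last assertion.

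In general, let $r_0^2=2\log(8/\omega)$ and $\mathcal B=\{y:|y_j|\le r_0\text{ for }j\le\min(2,d)\}$. Then
$$\omega\le\int_{\mathcal B}p_s+\int_{\mathcal B^c}p_t\le\frac{r_0^2}{\bar\tau_1\bar\tau_2}+\frac\omega2 .$$
So $\bar\tau_1\le\bar\tau_1\bar\tau_2\le C\ell/\omega$, which completes the proof. $\square$

By part (b), passing from one component to another can magnify a symmetric matrix by about $\omega^{-2}$, but only through a single entry. The other entries are magnified by at most about $\omega^{-1}$. With three components, a correction of rank one removes the exceptional entry.

**Lemma 5.** *Let $K\ge1$, and suppose that for all $s\ne t$ in $\{1,2,3\}$ the two largest eigenvalues $\lambda_1^2\ge\lambda_2^2$ of $V_t^{-1}V_s$ satisfy $\max(\lambda_1,\lambda_1\lambda_2)\le K$. Let $\Xi_1,\Xi_2,\Xi_3$ be symmetric matrices with sum zero and $|\Xi_s|_{V_s^{-1}}\le1$. Then there is a symmetric $X$ such that*
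$$X_{12}=X,\qquad X_{13}=\Xi_1-X,\qquad X_{23}=\Xi_2+X$$
*satisfy $|X_{st}|_{V_{st}^{-1}}\le10K$.*

*Proof.* Write $|X|_{st}=\|V_s^{-1/2}XV_t^{-1/2}\|_F$ for matrices and $|v|_s=|V_s^{-1/2}v|$ for vectors. Since
$$|X|^2_{V_{st}^{-1}}=|X|_{ss}^2+2|X|_{st}^2+|X|_{tt}^2,$$
it suffices to bound these three norms of $X_{st}$ by $5K$. The hypothesis gives $V_s\le K^2V_t$, and so $|\Xi_s|_{st}\le K$.

After a simultaneous congruence, we may assume that $V_3=\mathrm{Id}$ and $V_1=\operatorname{diag}(\lambda_i^2)$ with $\lambda_1\ge\lambda_2\ge\cdots$. Then $\Xi_1$ has entries $\lambda_i\lambda_ja_{ij}$ with $\sum a_{ij}^2\le1$. Let $x$ be its $(1,1)$ entry. All the other entries together have Frobenius norm at most $\lambda_1\lambda_2\le K$. We claim that $X$ can be chosen so that
$$|X|_{st}\le4K\quad(s\le2,\ t\le3),\qquad|\Xi_1-X|_{33}\le2K .\tag{9}$$

If $|x|\le K$, take $X=0$. Otherwise let $\mathbf e$ be the first coordinate vector, and put $v=\Xi_1\mathbf e$ and $X=vv'/x$. Then
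$$|v|_1\le|V_1^{1/2}\mathbf e|\le K,\qquad|v|_3\le|x|+K\le2|x| .$$
Since also $v=-\Xi_2\mathbf e-\Xi_3\mathbf e$,
$$|v|_2\le|V_2^{1/2}\mathbf e|+K|\Xi_3\mathbf e|\le2K .$$
As $|X|_{st}=|v|_s|v|_t/|x|$, the first part of (9) follows. The first row and column of $\Xi_1-X$ vanish, and the remaining block has Frobenius norm at most $K+K^2/|x|\le2K$. This proves (9).

The required bounds follow from (9) by the triangle inequality. For $|X_{23}|_{33}$ we use $X_{23}=-\Xi_3-X_{13}$. $\square$

**Theorem 3.** *Consider a mixture as in Theorem 1, and let $\pi_{\min}=\min_s\pi_s$ and $\ell=\log(e/\omega)$.*

*(a) If $m\le3$, then $\gamma\ge c\,\pi_{\min}\,\omega^3\ell^{-16}$.*

*(b) If there are $t$ and $\beta\ge1$ such that $\Gamma_t\le\beta\Gamma_s$ for all $s$, then $\gamma\ge c\,\pi_{\min}\,\beta^{-2}\omega\,\ell^{-14}$. This applies with $\beta=1$ when $d=1$ or when the true covariances are equal.*

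*Proof.* Since $\gamma\ge\rho$, it is enough to bound $\operatorname{dist}(f,\mathcal C)^2$ in terms of $M(f)$ for $f\notin\mathcal C$.

(a) If $m=2$, put $p_3=p_2$ and $f_3=f_2$. Write $f_s=q_{A_s}$ as in Lemma 4. Let $A$ minimise $\sum_{s=1}^3|A_s-A|^2_{V_s}$, and let $D^2>0$ be the minimum. By Lemma 4(a), $\operatorname{dist}(f,\mathcal C)^2\le C\ell D^2$.

Put $\Xi_s=V_s(A_s-A)V_s/D$. These matrices sum to zero because $A$ is a minimiser. They also satisfy $|\Xi_s|_{V_s^{-1}}\le1$ and $\sum_s\operatorname{tr}(\Xi_sA_s)=D$. By Lemma 4(b), Lemma 5 applies with $K=C\ell^2/\omega$, and gives
$$D=\sum_{s<t}\operatorname{tr}\{X_{st}(A_s-A_t)\}\le10K\sum_{s<t}|A_s-A_t|_{V_{st}} .$$
Using Lemma 4(a), then (5) and $\varepsilon_s\le M(f)/\pi_{\min}$, we conclude that
$$\operatorname{dist}(f,\mathcal C)^2\le\frac{C\ell^{16}}{\omega^3}\sum_{s<t}\int\min(p_s,p_t)(f_s-f_t)^2\le\frac{C\ell^{16}}{\omega^3\pi_{\min}}M(f).$$

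(b) For each $s\neq t$, apply Lemma 4 to $p_s,p_t,p_t$. Part (b) gives $V_s\le C\beta\ell\,V_t$, and hence $V_s\le C\beta\ell\,V_{st}$. Part (a) and (5) then give
$$\|f_s-f_t\|_s^2\le\frac{C\beta^2\ell^{14}}{\omega}\int\min(p_s,p_t)(f_s-f_t)^2\le\frac{C\beta^2\ell^{14}}{\omega\,\pi_{\min}}M(f).$$
Multiply by $\pi_s$ and sum over $s$. $\square$

## 5 EXTREMAL EXAMPLES

Mixtures on the line and in the plane show that none of the exponents of $\omega$ obtained above can be lowered.

**Theorem 4.** *(a) For every $w\in(0,1)$ there is an equally weighted mixture with $m=4$, $d=2$ and $\omega=w$ for which $\gamma\le Cw^5/(1-w)^2$.*

*(b) For all $m\ge2$ and $d\ge1$, and all sufficiently small $w$, there is a mixture with $\omega\ge w$ and $\gamma\le Cw^5$. Its weights depend on $w$.*

*(c) Fix $m\ge2$, $d\ge1$ and positive weights. Let $\gamma_*(w)$ be the infimum of $\gamma$ over all choices of distinct components with $\omega\ge w$. Then*
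$$\lim_{w\to0}\frac{\log\gamma_*(w)}{\log w}=\begin{cases}1,&d=1,\\3,&d\ge2,\ m\in\{2,3\},\\5,&d\ge2,\ m\ge4.\end{cases}$$

*Proof.* We give three constructions and then extend them to general $m$ and $d$.

*Four components in the plane.* Let $0<\sigma<1$. For $s=1,\dots,4$, let $x_s$ be the unit vector at an angle of $45s$ degrees, and let $n_s$ be a unit normal to it. Take equal weights, zero means and covariance matrices $x_sx_s'+\sigma^2n_sn_s'$. Let $\varphi$ be the $\mathcal N(0,\sigma^2\mathrm{Id})$ density. For $s\ne t$ we have $(n_s'y)^2+(n_t'y)^2\ge c|y|^2$, and so
$$\sigma\varphi\le\min(p_s,p_t)\le\sqrt{p_sp_t}\le C\sigma^{-1}e^{-c|y|^2/\sigma^2}.\tag{10}$$
Thus $\sigma\le\omega\le C\sigma$. By continuity, $\omega$ takes every value in $(0,1)$.

Take $f_s=(-1)^s|y|^2$. The value of $\mathbb E_s|y|^2$ does not depend on $s$, and odd moments vanish. Also $\mathbb E_s(|y|^2yy')+\mathbb E_{s+2}(|y|^2yy')$ is the same multiple of the identity for $s=1$ and $s=2$. Hence $f\perp\mathcal C$. We have $\|f\|^2\ge3$, while (4) and (10) give $M(f)\le C\sigma^5$. So $\rho\le C\sigma^5$, which proves (a) when $\sigma$ is below a small absolute constant $\sigma_0$.

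Now let $\sigma_0\le\sigma<1$, and put $\tau_s=\mathbb E_sy_1^2\le1$. The projection of $y_1^4$ on $\mathcal Q$ in $L^2(p_s)$ is $F_s=6\tau_sy_1^2-3\tau_s^2$. Let $f$ be the component of $F$ orthogonal to $\mathcal C$. Then
$$\|f\|^2=\langle f,F\rangle=\int h_f\,y_1^4\,p\le CJ(f)^{1/2}.$$
The difference $f_4-f_2$ equals $6(1-\sigma^2)y_1^2$ plus a constant, so (10) gives
$$\|f\|^2\ge\frac\sigma8\|f_4-f_2\|_\varphi^2\ge9\sigma^5(1-\sigma^2)^2\ge c(1-\omega)^2 .$$
Therefore $1-\rho\ge J(f)/\|f\|^2\ge c\|f\|^2\ge c(1-\omega)^2$. Since $\omega\ge\sigma_0$, this completes (a).

*Two components in the plane.* Keep only components 2 and 4, with equal weights, and take $f=(y_1y_2,-y_1y_2)$. Then $f\perp\mathcal C$ and $\|f\|^2=\sigma^2$, while $M(f)\le C\sigma^5$ by (4) and (10). Thus $\omega\ge\sigma$ and $\rho\le C\sigma^3$.

*Two components on the line.* Take $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ with $\sigma$ small, and put $b=\sigma\sqrt{\log(1/\sigma)}$. On $[-b,b]$ we have $p_2\ge p_1\ge c$, so $\omega\ge cb$.

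With equal weights, $f=(-\sigma y,y/\sigma)$ is orthogonal to $\mathcal C$ and has $\|f\|^2\ge1/2$. In (4), bound the minimum by its first argument on $|y|\le4b$ and by its second argument elsewhere. This gives
$$\rho\le Cb^3/\sigma^2=C\sigma\log^{3/2}(1/\sigma).$$

With $\pi_1=\sigma^4$ instead, take $f=(y^2,0)$. Considering only the coefficient $x$ of $y^2$ in an element of $\mathcal C$, we get
$$\operatorname{dist}(f,\mathcal C)^2\ge\min_x\{2\pi_1(1-x)^2+2\pi_2\sigma^4x^2\}\ge c\sigma^4 .$$
The same splitting of (4) gives $M(f)\le C\sigma^4b^5$. Hence $\rho\le Cb^5$.

*General $m$ and $d$.* Two operations leave $\omega$, $M(f)$ and $\operatorname{dist}(f,\mathcal C)$ unchanged. One is to split a component into identical copies that carry the same polynomial. The other is to append independent standard normal coordinates; here the distance is unchanged because a competing polynomial can be averaged over the new coordinates. Replacing one fixed set of positive weights by another changes $M(f)$ and $\operatorname{dist}(f,\mathcal C)^2$ by bounded factors, since both are minima of weighted sums. Finally, all three quantities are continuous in the means for fixed $f$, so a small perturbation makes the components distinct.

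The last example therefore gives (b). The three equally weighted examples give the upper bounds for $\gamma_*(w)$ needed in (c), and Theorems 1 and 3 give the lower bounds. $\square$

The null space in Lemma 1 can be checked against the information matrix printed by Wang and Titterington (2005, Section 5) for the mixture $0.1\,\mathcal N(1,1)+0.9\,\mathcal N(0,1)$. In the coordinates $(\pi_1,\mu_1,\mu_2,\Gamma_1,\Gamma_2)$, the centred polynomials $y-0.1$ and $y^2-1.1$ correspond to
$$\xi=(0.09,1,1,0,0)'\quad\text{and}\quad\xi=(0.09,2,0,-2,-2)' .$$
For these, $\Psi^{-1}\xi$ equals $(1,0.1,0.9,0,0)'$ and $(1,0.2,0,-0.1,-0.9)'$. Their matrix gives the same values for $I\xi$ to three decimal places, although the two components overlap heavily.

## 6 CONCLUSION

For correctly specified Gaussian mixtures with distinct components, we have strengthened the inequality $I^{-1}\ge\Psi$ by a remainder whose dependence on the smallest overlap is optimal up to an absolute constant. The limiting variational variance is correct precisely for quantities that agree to first order with a function of the mixture mean and covariance. For every other quantity it is too small, by an amount that Theorems 1 and 2 bound from below.

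For fixed weights, the optimal exponent of the overlap is 1, 3 or 5, according to the dimension and the number of components. We have not optimised the absolute constants or the powers of the logarithms in Theorems 2 and 3. All the results concern limiting covariance matrices, and they do not say how large the sample must be for those limits to apply.
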